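# Asymptotically Halving the Bilinear Terms of Dense Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a program containing all pairwise products of variables that range over a polytope of dimension $d$. Liberti's reduction constraints describe these products exactly with linear constraints and $\frac12d(d+1)$ bilinear terms. We give an exact description with at most $\frac14d(d+18)$ bilinear terms, and prove that every exact description by linear and bilinear constraints needs at least $\frac14d(d+3)$, whatever auxiliary variables it uses. For an arbitrary set of products of $n$ bounded variables, having rank $\rho$ modulo the linear equations, the optimum lies between $\frac12\rho$ and $\frac12\rho+n^{3/2}+3n$. Our formulations satisfy an error bound with exponent $\frac12$. If an exponent in $(\frac12,1]$ is required, the optimum is exactly $\rho$.

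**Keywords:** bilinear, exact reformulation, reduction constraint, RLT, extended formulation, error bound.

## 1 Introduction

We study exact reformulations of the problem

$$
\left.\begin{array}{rl}
\min_{x,w} & f(x,w)\\
& g(x,w)\le 0\\
& w_{ij}=x_ix_j\quad \forall\, ij\in E\\
& x\in X,
\end{array}\right\}\tag{1}
$$

where $f,g$ are arbitrary, $E$ is a nonempty set of unordered pairs from $\{1,\dots,n\}$ with $i=j$ allowed, and

$$X=\{x\in\mathbb R^n\mid Ax=b,\ Hx\le h,\ x^L\le x\le x^U\}$$

is a nonempty polytope with finite bounds $x^L,x^U$. We assume that all implicit equations have been included in $Ax=b$, so that this system defines the affine hull of $X$. Let $m$ be the rank of $A$, and assume $d=n-m\ge1$. The problem is *dense* if $E$ contains all pairs.

Global optimization methods for (1) usually relax the bilinear terms one at a time [McC76], so it is natural to ask how many such terms are needed. We ask this for the set

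$$C=\{(x,w)\in X\times\mathbb R^E\mid w_{ij}=x_ix_j\ \ \forall\, ij\in E\},\tag{2}$$

since a description of $C$ can be used with every $f$ and $g$.

Liberti [Lib05, Theorem 3.5] treats the dense case by multiplying $Ax=b$ by each variable, as in the Reformulation-Linearization Technique (RLT) [SA92]. The resulting linear *reduction constraints* replace $t$ of the $\frac12n(n+1)$ product equations, where $t$ is the rank of a companion system. The solutions of that system are the symmetric matrices whose columns lie in $\ker A$, so $\frac12d(d+1)$ product equations remain. Sherali, Dalkiran and Liberti [SDL12] show that it suffices to keep the products of nonbasic variables, in any degree; see also [CHL+12]. Liberti and Pantelides [LP06] give an algorithm for sparse problems. To our knowledge, $\frac12d(d+1)$ is the smallest published count for the dense case.

For general $E$, let $\rho$ be the dimension of the space spanned by the quadratic forms $x_ix_j$, $ij\in E$, restricted to $\ker A$. In the dense case $\rho=\frac12d(d+1)$. The set $C$ has codimension $\rho$ in its affine hull, which suggests that $\rho$ bilinear terms are unavoidable. This turns out to be false. Let $\beta$ be the least number of bilinear terms in a description of $C$ whose other constraints are linear, with auxiliary variables allowed. Our main result, Theorem 5.4, says the following.

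- In the dense case, $\frac14d(d+3)\le\beta\le\frac14d(d+18)$. Our construction has fewer than $\frac12d(d+1)$ bilinear terms for every $d\ge15$.
- For every $E$, $\frac12\rho\le\beta\le\frac12\rho+n^{3/2}+3n$. Thus $\beta=(\frac12+o(1))\rho$ whenever $\rho/n^{3/2}\to\infty$.
- In our formulations, a residual $\varepsilon$ in the bilinear equations causes an error $O(\sqrt\varepsilon)$ in the products, on compact sets. No formulation with fewer than $\rho$ bilinear terms has a better exponent.

The construction lets one bilinear equation serve for two products. Each such equation leaves a degree of freedom, but together with a small number of aggregated equations they force a weighted sum of squared errors to vanish.

Three classical ideas enter. The identity behind the equations extends Sophie Germain's factorization of $a^4+4b^4$. Halving the number of multiplications by sharing correction terms is the idea of Winograd's inner product algorithm [Win68]. Combining constraints so that first order terms cancel and a definite quadratic form remains is the mechanism of prestress stability in rigidity theory [CW96]. A related comparison between verifying and computing products appears in [Che26], where the border rank of a real bilinear map is bounded by a constant times the cost of a decision tree verifying it. The model there differs from ours, and our concern is the sharp constant.

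Three standard facts are used below.

1. A polyhedron is the union of the relative interiors of its finitely many faces.
2. A polynomial that is not identically zero on an affine space vanishes on a subset of measure zero in that space.
3. If a subspace $L'$ of $L$ is defined by $c$ linear equations and $\pi$ is linear, then $\dim\pi(L')\ge\dim\pi(L)-c$.

## 2 Problem Reformulation

We first specify which reformulations are allowed. Let $\xi=(x,w,a)$, where $a$ is a finite vector of auxiliary variables, and let $\pi(\xi)=(x,w)$.

**2.1 Definition**
*A **formulation of size** $k$ consists of a polyhedron $P$ in the space of $\xi$ and equations*

$$u_l(\xi)\,v_l(\xi)=y_l(\xi),\qquad l=1,\dots,k,\tag{3}$$

*where $u_l,v_l,y_l$ are affine functions. Let $Z$ be the set of points of $P$ satisfying (3). The formulation is **exact** if $\pi(Z)=C$. The least size of an exact formulation is denoted by $\beta$.*

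The size counts bilinear terms in the usual sense. If the factors in (3) are named by new variables through linear equations, each equation (3) contains a single product of two variables. Conversely, any system of linear and quadratic equations and weak inequalities with $k$ distinct monomials of degree two gives a formulation of size $k$.

Following [Lib05], we write $z_{ij}=w_{ij}-x_ix_j$. The *residual* at $\xi$ is $\operatorname{res}(\xi)=\max_l|u_l(\xi)v_l(\xi)-y_l(\xi)|$, taken to be zero if $k=0$.

**2.2 Definition**
*An exact formulation **has exponent** $\theta\in(0,1]$ if for each compact $K\subseteq P$ there is a constant $\gamma$ such that*

$$\max_{ij\in E}|z_{ij}|\le\gamma\operatorname{res}(\xi)^\theta\qquad\forall\,\xi\in K.$$

Our starting point is the linear reduction of [Lib05], written for an arbitrary set $E$. For $e=ij$ put $x^e=x_ix_j$. Choose $B\subseteq E$ so that the forms $x^e$, $e\in B$, restricted to $\ker A$, are a basis of the space that defines $\rho$. Thus $|B|=\rho$.

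For $ij\in E\setminus B$ there are numbers $c_{ij,e}$ such that $x_ix_j-\sum_{e\in B}c_{ij,e}x^e$ vanishes on $\ker A$. Expanding this form around a solution of $Ax=b$ shows that it agrees with an affine function $\ell_{ij}(x)$ on all solutions. Define the polyhedron

$$P_B=\Big\{(x,w)\in X\times\mathbb R^E\ \Big|\ w_{ij}=\sum_{e\in B}c_{ij,e}w_e+\ell_{ij}(x)\ \ \forall\, ij\in E\setminus B\Big\}.$$

**2.3 Lemma**
*We have $C\subseteq P_B$, and every point of $P_B$ satisfies*

$$z_{ij}=\sum_{e\in B}c_{ij,e}z_e\qquad\forall\, ij\in E\setminus B.\tag{4}$$

*Hence $P_B$ and the equations $w_e=x^e$, $e\in B$, are an exact formulation of size $\rho$ with exponent $1$. Moreover, $\dim\operatorname{aff}C=d+\rho$.*

*Proof.* The inclusion and (4) follow from the choice of $\ell_{ij}$, and they imply the second assertion. The polyhedron $P_B$ has dimension $d+\rho$, so it remains to show that an affine function vanishing on $C$ vanishes on $P_B$. On $P_B$ such a function can be written as $\ell(x)+\sum_{e\in B}\lambda_ew_e$, with $\ell$ affine. The polynomial $\ell(x)+\sum_{e\in B}\lambda_ex^e$ vanishes on $X$, hence on $\operatorname{aff}X$. Its quadratic part therefore vanishes on $\ker A$. This gives $\lambda=0$, and then $\ell=0$ on $X$. □

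## 3 Fork Constraints

For a constant vector $c$, the substitution

$$x_i\mapsto x_i+c_i,\qquad w_{ij}\mapsto w_{ij}+c_jx_i+c_ix_j+c_ic_j$$

is an affine bijection that preserves every $z_{ij}$ and does not change $A$. Since $X$ is bounded, we may assume in this section that $x_i\ge1$ on $X$ for all $i$.

**3.1 Definition**
*A **fork** $(p,j)$ consists of a pair $p=(i,i')$ with $i<i'$ and an index $j\notin\{i,i'\}$ such that $ij,i'j\in B$. It **covers** $ij$ and $i'j$. A **packing** is a set $T$ of forks in which no element of $B$ is covered twice.*

Fix a packing $T$. Let $R$ be the set of pairs $p$, and $J$ the set of indices $j$, that occur in its forks $(p,j)$. Let $S$ consist of $J$ and the first entries of the pairs in $R$, and let $S_0=\{i\in S\mid ii\notin B\}$.

We introduce auxiliary variables $\sigma_i$ for $i\in S_0$, $q_j$ for $j\in J$, and $r_p,s_p$ for $p\in R$. For $i\in S\setminus S_0$, the symbol $\sigma_i$ stands for $w_{ii}$. For $p=(i,i')$ we abbreviate

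$$x_p=x_i,\qquad x'_p=x_{i'},\qquad\sigma_p=\sigma_i,\qquad w_{pj}=w_{ij},\qquad w'_{pj}=w_{i'j}.$$

The formulation $F(T)$ has the linear constraints $(x,w)\in P_B$ and three groups of bilinear equations. The first group defines the uncovered products and the auxiliary variables:

$$x_ix_j=w_{ij}\qquad\text{for all } ij\in B\text{ not covered by }T,\tag{5}$$

$$x_i^2=\sigma_i\quad\forall\, i\in S_0,\qquad\qquad\sigma_j^2=q_j\quad\forall\, j\in J,\tag{6}$$

$$r_px_p=x'_p,\qquad(r_p-\sigma_p)(r_p+\sigma_p)=s_p\qquad\forall\, p\in R.\tag{7}$$

A fork never covers a square, so (5) and (6) contain the equation $x_i^2=\sigma_i$ for every $i\in S$.

The second group has one *fork constraint* for each $(p,j)\in T$:

$$\Big(w_{pj}+r_p-\sigma_p-\tfrac12\sigma_j\Big)\Big(w_{pj}+r_p+\sigma_p+\tfrac12\sigma_j\Big)=2w'_{pj}+s_p-\tfrac14q_j.\tag{8}$$

The third group has one equation for each element of $R$ and one for each element of $J$:

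$$r_p\sum_{j:\,(p,j)\in T}w_{pj}=\sum_{j:\,(p,j)\in T}w'_{pj}\qquad\forall\, p\in R,\tag{9}$$

$$x_j\sum_{p:\,(p,j)\in T}x_p=\sum_{p:\,(p,j)\in T}w_{pj}\qquad\forall\, j\in J.\tag{10}$$

All these equations have the form (3).

**3.2 Theorem**
*For every packing $T$, the formulation $F(T)$ is exact and has exponent $\frac12$. Its size is*

$$\rho-|T|+3|R|+2|J|+|S_0|.\tag{11}$$

*Proof.* The numbers of equations in (5)–(10) are, in order, $\rho-2|T|$, $|S_0|+|J|$, $2|R|$, $|T|$, $|R|$ and $|J|$. Their sum is (11).

Expanding the product shows that the left side of (8) minus its right side equals

$$\big(w_{pj}^2-\sigma_p\sigma_j\big)-2\big(w'_{pj}-r_pw_{pj}\big)+\big(r_p^2-\sigma_p^2-s_p\big)-\tfrac14\big(\sigma_j^2-q_j\big).\tag{12}$$

Let $(x,w)\in C$. It lies in $P_B$ and satisfies (5) and (10). Since $x_p\ge1$, equations (6) and (7) determine values of the auxiliary variables. For these values, every fork satisfies $w_{pj}^2=\sigma_p\sigma_j$ and $w'_{pj}=r_pw_{pj}$. Thus (9) holds, and all four brackets in (12) vanish, so (8) holds as well. This proves $C\subseteq\pi(Z)$.

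We next prove the error bound. Fix a compact set $K$ of points satisfying the linear constraints. Let $\xi\in K$ and $\varepsilon=\operatorname{res}(\xi)$. The constants in $O(\cdot)$ below depend only on $K$ and the formulation. Note that all variables, and $\varepsilon$ itself, are bounded on $K$.

By (8), expression (12) is $O(\varepsilon)$. Its last two brackets are $O(\varepsilon)$ by (7) and (6). Also $\sigma_i=x_i^2+O(\varepsilon)$ for $i\in S$, so $\sigma_p\sigma_j=x_p^2x_j^2+O(\varepsilon)$. Writing $z_{pj}=w_{pj}-x_px_j$, we obtain

$$z_{pj}^2+2x_px_jz_{pj}=2\big(w'_{pj}-r_pw_{pj}\big)+O(\varepsilon)\qquad\forall\,(p,j)\in T.\tag{13}$$

Divide (13) by $x_p\ge1$ and sum over $T$:

$$\sum_{(p,j)\in T}\frac{z_{pj}^2}{x_p}
=\sum_{p\in R}\frac2{x_p}\sum_{j:\,(p,j)\in T}\big(w'_{pj}-r_pw_{pj}\big)
-2\sum_{j\in J}x_j\sum_{p:\,(p,j)\in T}z_{pj}+O(\varepsilon).\tag{14}$$

The two inner sums on the right have absolute value at most $\varepsilon$, by (9) and (10) respectively. Hence the left side is $O(\varepsilon)$. Its terms are nonnegative and the $x_p$ are bounded, so $z_{pj}=O(\sqrt\varepsilon)$ for every fork. Now (13) and (7) give

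$$w'_{pj}=r_pw_{pj}+O(\sqrt\varepsilon)=r_px_px_j+O(\sqrt\varepsilon)=x'_px_j+O(\sqrt\varepsilon).$$

Thus $z_e=O(\sqrt\varepsilon)$ for every covered $e\in B$. The same holds for the uncovered elements of $B$ by (5), and then for all of $E$ by (4).

Finally, applying this bound at a point $\xi\in Z$, where $\varepsilon=0$, gives $\pi(\xi)\in C$. □

The auxiliary variables are continuous functions of $x$ on $Z$. Hence $\pi$ is a homeomorphism from $Z$ onto $C$, and using $F(T)$ in problem (1) preserves both local and global minimizers.

## 4 Finding a Packing of Forks

By (11), each fork saves one bilinear term and each pair in $R$ costs three. We therefore look for packings that cover most of $B$ while using few pairs.

### 4.1 Explicit Construction for Dense Problems

**4.1 Proposition**
*If the problem is dense and $d\ge3$, there are a basis $B$ and a packing $T$ for which $F(T)$ has size*

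$$k(d)=\begin{cases}\frac14(d^2+18d-28)&\text{if $d$ is even,}\\[2pt] \frac14(d^2+18d-23)&\text{if $d$ is odd.}\end{cases}$$

*In particular, $k(d)<\frac12d(d+1)$ for all $d\ge15$.*

*Proof.* Number the variables so that $x_1,\dots,x_d$ are a set of nonbasic variables of $Ax=b$. They are coordinates on $\ker A$, so we may take $B=\{ij\mid i\le j\le d\}$. Let

$$T=\big\{\big((2i-1,2i),\,j\big)\ \big|\ i\ge1,\ 2i<j\le d\big\}.$$

In a covered product, the smaller index determines the pair and the larger index is $j$. So $T$ is a packing. We have $S_0=\emptyset$ and

$$|R|=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad|J|=d-2,\qquad|T|=\sum_{i=1}^{|R|}(d-2i)=\Big\lfloor\frac{(d-1)^2}4\Big\rfloor.$$

Substitution in (11) gives $k(d)$. Lastly, $\frac12d(d+1)-k(d)\ge\frac14(d^2-16d+23)$, which is positive for $d\ge15$. □

As written in (5)–(10), this formulation has fewer than $2d$ auxiliary variables.

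### 4.2 Greedy Search for Sparse Problems

For general $E$, let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the elements $ij\in B$ with $i\ne j$. The following algorithm constructs a packing.

```
T = ∅;
while G has more than n^(3/2) edges {
    choose p = (i,i'), i < i', with the most common neighbours in G;
    for each common neighbour j of i and i' {
        add (p,j) to T;
        delete the edges ij and i'j from G;
    }
}
```

**4.2 Proposition**
*The algorithm terminates with a packing $T$ for which $F(T)$ has size at most $\frac12\rho+n^{3/2}+3n$.*

*Proof.* Covered edges are deleted, so $T$ is a packing. Suppose an iteration starts with $\mu$ edges. Then $n^{3/2}<\mu\le\frac12n(n-1)$, which forces $n\ge6$ and $\mu\ge2n$. By the Cauchy–Schwarz inequality, the number of paths with two edges in $G$ is

$$\sum_{j=1}^n\binom{\deg j}2\ge\frac{2\mu^2}n-\mu\ge\frac{3\mu^2}{2n}.$$

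There are fewer than $\frac12n^2$ pairs of endpoints, so the chosen pair has at least $3\mu^2/n^3$ common neighbours. The iteration deletes at least $6\mu^2/n^3$ edges. In particular, the algorithm terminates.

Suppose there are $M\ge1$ iterations, starting with $\mu_1>\dots>\mu_M$ edges. For $\nu<M$,

$$\frac1{\mu_{\nu+1}}-\frac1{\mu_\nu}\ge\frac{\mu_\nu-\mu_{\nu+1}}{\mu_\nu^2}\ge\frac6{n^3}.$$

Since $\mu_1\le\frac12n^2$, it follows that

$$n^{-3/2}>\frac1{\mu_M}\ge\frac2{n^2}+\frac{6(M-1)}{n^3}.$$

Hence $3|R|\le3M<\frac12n^{3/2}-n+3\le\frac12n^{3/2}$. The bound $3|R|\le\frac12n^{3/2}$ also holds if there is no iteration.

Let $\mu_*\le n^{3/2}$ be the final number of edges, and let $\lambda$ be the number of squares in $B$. Then $\rho=2|T|+\mu_*+\lambda$, $|J|\le n$ and $|S_0|\le n-\lambda$. So (11) is at most

$$\tfrac12(\rho+\mu_*+\lambda)+\tfrac12n^{3/2}+2n+(n-\lambda)\le\tfrac12\rho+n^{3/2}+3n.\qquad\square$$

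## 5 Optimality of the Reformulation

In Lemma 5.1 and Propositions 5.2 and 5.3 we allow $P$ in Definition 2.1 to be a countable union of polyhedra. The lower bounds therefore also cover formulations with auxiliary integer variables. Let $D$ be the linear space parallel to $\operatorname{aff}C$. It has dimension $d+\rho$ by Lemma 2.3, and its projection on the $x$ coordinates is $\ker A$.

The first step is to find a place where the inequalities defining $P$ impose no local restriction.

**5.1 Lemma**
*For every exact formulation there are a point $\xi\in Z$ and a linear space $L$ such that $\pi(L)=D$ and $\xi+\eta\in P$ for all sufficiently small $\eta\in L$.*

*Proof.* By Fact 1, $P$ is a countable union of relatively open convex sets $U_\nu$. Suppose that no set $\pi(Z\cap U_\nu)$ affinely spans $\operatorname{aff}C$. For each $\nu$, choose an affine function of $(x,w)$ that vanishes on $\pi(Z\cap U_\nu)$ but not on all of $C$. Substituting $w_{ij}=x_ix_j$ gives a polynomial in $x$ that is not identically zero on $X$. Since $\pi(Z)=C$, the zero sets of these countably many polynomials cover $X$. This contradicts Fact 2, because $X$ has positive measure in $\operatorname{aff}X$.

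Hence $\operatorname{aff}\pi(Z\cap U_\nu)=\operatorname{aff}C$ for some $\nu$. Take any $\xi\in Z\cap U_\nu$, and let $L$ be parallel to $\operatorname{aff}(Z\cap U_\nu)$. Then $\pi(L)=D$. The last assertion holds because $\xi+L\subseteq\operatorname{aff}U_\nu$ and $U_\nu$ is relatively open. □

Fix such $\xi=(x,w,a)$ and $L$. Write $\bar u_l,\bar v_l,\bar y_l$ for the linear parts of $u_l,v_l,y_l$, and write $\pi(\eta)=(\dot x,\dot w)$. Since $\xi\in Z$, for real $\tau$ we have

$$(u_lv_l-y_l)(\xi+\tau\eta)=\tau\big[u_l(\xi)\bar v_l(\eta)+v_l(\xi)\bar u_l(\eta)-\bar y_l(\eta)\big]+\tau^2\bar u_l(\eta)\bar v_l(\eta).\tag{15}$$

Let $\alpha$ be the largest dimension of a subspace of $\ker A$ on which all the forms $x_ix_j$, $ij\in E$, vanish. Clearly $\alpha\le d$, and $\alpha=0$ if $E$ contains all squares.

**5.2 Proposition**
*Every exact formulation has size $k\ge\frac12(\rho+d-\alpha)$.*

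*Proof.* Let $L_1$ be the subspace of all $\eta\in L$ such that, for every $l$, both $\bar u_l(\eta)$ and the bracket in (15) vanish. These are $2k$ linear equations, so $\dim\pi(L_1)\ge d+\rho-2k$ by Fact 3.

For $\eta\in L_1$ and small $|\tau|$, Lemma 5.1 and (15) give $\xi+\tau\eta\in Z$. By exactness, $A\dot x=0$ and

$$w_{ij}+\tau\dot w_{ij}=(x_i+\tau\dot x_i)(x_j+\tau\dot x_j)\qquad\forall\, ij\in E.$$

Comparing coefficients of $\tau$ and $\tau^2$ yields $\dot w_{ij}=x_i\dot x_j+x_j\dot x_i$ and $\dot x_i\dot x_j=0$. The first relation shows that $(\dot x,\dot w)\mapsto\dot x$ is injective on $\pi(L_1)$. The second shows that its image has dimension at most $\alpha$. Hence $d+\rho-2k\le\alpha$. □

**5.3 Proposition**
*An exact formulation has size $k\ge\rho$ in each of the following cases:*

*(i) it has an exponent $\theta>\frac12$;*

*(ii) in each equation (3), at least one factor depends on $x$ only.*

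*Proof.* Suppose $k<\rho$, and let $L_0=\{\eta\in L\mid\dot x=0\}$. Then $\pi(L_0)=\{(\dot x,\dot w)\in D\mid\dot x=0\}$, which has dimension $\rho$. By Fact 3 there is $\eta\in L_0$ with $\dot w\ne0$ for which all $k$ brackets in (15) vanish. For a small $\tau_0>0$, the points $\xi+\tau\eta$ with $|\tau|\le\tau_0$ form a compact segment in $P$. On this segment

$$\max_{ij\in E}|z_{ij}|=|\tau|\,\|\dot w\|_\infty,\qquad\operatorname{res}(\xi+\tau\eta)=\tau^2\max_l|\bar u_l(\eta)\bar v_l(\eta)|.$$

In case (i), letting $\tau\to0$ contradicts Definition 2.2. In case (ii), the residual is zero because $\dot x=0$. The segment then lies in $Z$, although $z\ne0$ for $\tau\ne0$. This contradicts exactness. □

We can now collect the upper and lower bounds.

**5.4 Theorem**
*Let $X\subseteq\mathbb R^n$ be a polytope of dimension $d\ge1$ with affine hull $\{x\mid Ax=b\}$. Let $\rho$ be the rank of the forms $x_ix_j$, $ij\in E$, on $\ker A$, and let $\beta$ be the least size of an exact formulation of the set (2).*

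*(a) If $E$ contains all pairs, then*

$$\tfrac14d(d+3)\le\beta\le\tfrac14d(d+18),$$

*and $\beta<\frac12d(d+1)$ whenever $d\ge15$.*

*(b) For every $E$,*

$$\tfrac12\rho\le\beta\le\tfrac12\rho+n^{3/2}+3n.$$

*(c) The upper bounds in (a) and (b) are met by formulations with exponent $\frac12$, which can be constructed in polynomial time from rational data. For every $\theta\in(\frac12,1]$, the least size of an exact formulation with exponent $\theta$ is exactly $\rho$.*

*Proof.* The lower bounds follow from Proposition 5.2, with $\alpha=0$ and $\rho=\frac12d(d+1)$ in (a), and with $\alpha\le d$ in (b). The upper bounds and the exponent $\frac12$ follow from Theorem 3.2 and Propositions 4.1 and 4.2; in (a) with $d\le2$, take $T=\emptyset$. The basis $B$ and the polyhedron $P_B$ are found by Gaussian elimination, and both packings are found in polynomial time.

The residual is bounded on compact sets, so exponent $1$ implies every exponent in $(0,1]$. The last assertion therefore follows from Lemma 2.3 and Proposition 5.3(i). □

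## 6 Comparison with RLT

For quadratic problems, the exact reformulations of [Lib05, LP06, SDL12] keep equations of the form $w_{ij}=x_ix_j$. By Proposition 5.3(ii), no formulation of this kind has size below $\rho$, however its linear constraints and retained products are chosen. Liberti's theorem is thus optimal in its class. Any improvement must multiply two factors that both involve variables other than $x$, as the fork constraints do.

Linear inequalities valid for $C$ can be added to $F(T)$ while preserving its size, exactness and error bound. In particular, one may add all McCormick and first-level RLT inequalities. The linear relaxation is then at least as tight as the first-level RLT relaxation. The cost of the smaller size is the loss in the error bound described by Theorem 5.4(c). We make no claim about running times of Branch-and-Bound codes.

Two features of the model matter for the lower bounds. First, the whole set $C$ must be described, as in Liberti's theorem. If only one quadratic objective is needed, diagonalization expresses it with at most $d$ squares. Second, only linear constraints are free of charge. If semidefinite constraints were also free, then $W\succeq xx^T$ on the nonbasic variables, together with the $d$ diagonal equations, would force $W=xx^T$.

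## 7 Examples

**Example 1.** Table 1 compares the counts for dense problems.

| $d$ | Reduction constraints | Proposition 4.1 | Lower bound |
|---:|---:|---:|---:|
| 15 | 120 | 118 | 68 |
| 20 | 210 | 183 | 115 |
| 50 | 1275 | 843 | 663 |
| 100 | 5050 | 2943 | 2575 |
| 1000 | 500500 | 254493 | 250750 |

Table 1: Number of bilinear terms.

**Example 2.** Let $X$ be a full-dimensional box in $\mathbb R^{200}$ and $E=\{ij\mid i\le100<j\}$. There are no linear equations, so reduction constraints remove none of the $\rho=10000$ products. Take the forks $((2i-1,2i),j)$ with $i\le50$ and $j>100$. Then $|T|=5000$, $|R|=50$, $|J|=100$ and $|S_0|=150$, so $F(T)$ has size $5500$.

A product of two linear forms vanishes on a subspace only if one of the factors does. Hence on any subspace where all the products vanish, one of the two blocks of variables vanishes, and $\alpha=100$. Proposition 5.2 gives $5050\le\beta\le5500$.

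**Example 3.** Let $X$ be a full-dimensional box, let $n$ be even, and let $E$ be a perfect matching. Then $d=n$, $\rho=\frac12n$ and, by the same observation, $\alpha=\frac12n$. Proposition 5.2 and Lemma 2.3 give $\beta=\rho=\frac12\rho+\frac14n$. So some sparse problems admit no saving, and the additive term in Theorem 5.4(b) cannot be replaced by $o(n)$.

## 8 Conclusion

Describing all pairwise products over a $d$-dimensional polytope by linear and bilinear constraints takes $\frac14d^2+\Theta(d)$ bilinear terms. This is asymptotically half the number left by reduction constraints. The optimum is also asymptotically $\frac12\rho$ for sparse problems with $\rho/n^{3/2}\to\infty$. For every set of products, $\rho$ itself is the exact optimum once an error bound with exponent in $(\frac12,1]$ is required.

### 8.1 Future Work

1. In the dense case, the upper and lower bounds have linear terms $\frac92d$ and $\frac34d$. We have not determined the exact value of $\beta$.
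2. The worst case of $\beta-\frac12\rho$ has order between $n$ and $n^{3/2}$. If the graph of $B$ has no cycle of length four, each pair occurs in at most one fork and (11) gives no saving. Such graphs need either another construction or a stronger lower bound.
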